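# Synchronizing a Markovian Trajectory: Model-Free Learning at the Cost of a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp guarantees for model-free reinforcement learning are usually proved in the synchronous setting, where every state-action pair receives fresh samples in every round. Transferring them to a single Markovian trajectory has required a separate analysis for each algorithm. We prove one theorem that makes this transfer for all *local* batch algorithms, a class containing sampled value iteration and its variance-reduced forms. A local algorithm that draws $n$ samples per pair, in any number of rounds, can be executed on a trajectory of length

$$\widetilde O\Big(\frac{n}{\mu_{\mathsf{min}}}+t_{\mathsf{hit}}\Big)$$

with a polylogarithmic increase in memory. Here $\mu_{\mathsf{min}}$ is the smallest stationary state-action probability and $t_{\mathsf{hit}}$ is the largest expected hitting time. The only alteration is that a batch of size $n_k$ is drawn from the transition law with mass at most $1/n_k$ removed. The behavior chain may be periodic and non-reversible, and none of its parameters need be known.

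As an application, we estimate the optimal Q-function of a $\gamma$-discounted MDP to entrywise accuracy $\varepsilon$ using $\widetilde O(|\mathcal S||\mathcal A|)$ memory and

$$\widetilde O\Big(\frac{1}{\mu_{\mathsf{min}}(1-\gamma)^3\varepsilon^2}+t_{\mathsf{hit}}\Big)$$

transitions, for every $0<\varepsilon\le\frac1{1-\gamma}$. Both terms are necessary in the worst case, even with unlimited memory.

## 1 Introduction

A model-free algorithm keeps a few numbers for each state-action pair and does not store an estimate of the transition kernel. Such algorithms are best understood when they have a generative model, which lets all pairs be sampled together and move from one iteration to the next in step.

A trajectory does not supply data in this way. It may deliver many samples in one region while another region waits. Li et al. (2022) asked whether this creates a bottleneck intrinsic to asynchronous learning. For Q-learning and its variance-reduced variant, they showed that the cost of mixing is additive, although their additive term is multiplied by the effective horizon $H=1/(1-\gamma)$. Peng (2026b) recently removed that factor for zero-initialized Q-learning, whose statistical term remains suboptimal. These analyses depend on the particular update rule.

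There are two elementary ways to run an arbitrary synchronous algorithm on a trajectory. One can wait in every round until all pairs have been sampled, which pays the hitting time once per round. Or one can store samples until they are needed, which gives up the memory advantage of model-free learning. This leads to our question:

> *Can synchronous algorithms be run on a single trajectory with essentially the same memory, while paying for slow exploration only once?*

| Algorithm | Trajectory length | Range of $\varepsilon$ |
|---|---|---|
| Q-learning (Li et al., 2022) | $\frac{H^5}{\mu_{\mathsf{min}}\varepsilon^2}+\frac{Ht_{\mathsf{mix}}}{\mu_{\mathsf{min}}}$ | $(0,H]$ |
| Q-learning (Li et al., 2024) | $\frac{H^4}{\mu_{\mathsf{min}}\varepsilon^2}+\frac{Ht_{\mathsf{mix}}}{\mu_{\mathsf{min}}}$ | $(0,1]$ |
| Q-learning (Peng, 2026b) | $\frac{H^4}{\mu_{\mathsf{min}}\varepsilon^2}+\mathfrak h_\star$ | $(0,1]$ |
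| Variance-reduced Q-learning (Li et al., 2022) | $\frac{H^3}{\mu_{\mathsf{min}}\min\{1,\varepsilon^2\}}+\frac{Ht_{\mathsf{mix}}}{\mu_{\mathsf{min}}}$ | $(0,H]$ |
| **This work (Theorem 2)** | $\frac{H^3}{\mu_{\mathsf{min}}\varepsilon^2}+t_{\mathsf{hit}}$ | $(0,H]$ |

*Table 1. Model-free guarantees for estimating $Q^\star$ in the $\ell_\infty$ norm, without logarithmic factors. Here $t_{\mathsf{mix}}$ is the mixing time, and $\mathfrak h_\star\ge t_{\mathsf{hit}}/2$ is the largest hitting time of the reversed state-action chain.*

### 1.1 Main contributions

We answer the question for local algorithms, in which a state learns about other states only through sampled transitions. Theorem 1 gives a *synchronizer* that executes any such algorithm on a trajectory. Every state has its own clock, and the clocks may drift apart by amounts learned from a pilot run. The resulting execution is a synchronous one, with independent batches drawn from slightly trimmed transition laws. No monotonicity or contraction property of the algorithm is used.

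Three properties of Markov trajectories make this possible.

- A transition rarely leads to a state whose clock must be allowed to fall far behind. This controls the trimming.
- Transitions to states whose clocks run far ahead are few when summed over all pairs. This controls the memory.
- Even an observer who knows the whole trajectory cannot avoid it without traveling far in the commute-time metric. This controls the running time.

**Comparisons with past results.** Theorem 2 applies the synchronizer to Q-function estimation. It improves the statistical term of Peng (2026b) by a factor of $H$. Relative to variance-reduced Q-learning, it removes a factor of $H$ from the additive term and extends the optimal statistical rate from $\varepsilon\le1$ to all accuracies. To our knowledge, no earlier model-free method attains both optimal terms on a trajectory. Corollary 1 also transfers guarantees for policy learning and for games.

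### 1.2 Paper organization and notation

Section 2 gives the model. Section 3 presents the synchronizer, and Section 4 its application. Section 5 discusses related works. Sections 6 and 7 prove the theorems, and Section 8 concludes. The appendices contain Markov chain preliminaries and the remaining proofs.

The letters $c,C$ denote positive universal constants that may change between appearances. The notation $\widetilde O$ hides logarithmic factors. Intervals of time consist of integers. A *word* holds one real number or an integer of logarithmic bit length.

## 2 Models and background

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, kernel $P$ and discount factor $\gamma\in(0,1)$. The reward $r(s,a)\in[0,1]$ is deterministic and is observed when $(s,a)$ is visited.

**Q-function and Bellman operator.** Write $(Pf)(s,a)=\sum_yP(y\mid s,a)f(y)$ and $(\mathcal TV)(s)=\max_a(r+\gamma PV)(s,a)$. The optimal value function $V^\star$ is the fixed point of $\mathcal T$, and $Q^\star=r+\gamma PV^\star$.

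**Sample trajectory and behavior policy.** A stationary policy $\pi_{\mathsf b}$ generates $(s_t,a_t)_{t\ge0}$ from an arbitrary initial state. The states form a Markov chain with kernel $K(s,y)=\sum_a\pi_{\mathsf b}(a\mid s)P(y\mid s,a)$.

**Assumption 1.** *The kernel $K$ is irreducible, and $\pi_{\mathsf b}(a\mid s)>0$ for all $(s,a)$.*

Let $\nu$ be the stationary law of $K$, and put $\mu(s,a)=\nu(s)\pi_{\mathsf b}(a\mid s)$. With $\tau_y=\min\{t\ge0:s_t=y\}$ and $h(s,y)=\mathbb E_s\tau_y$, define

$$\mu_{\mathsf{min}}=\min_{s,a}\mu(s,a),\qquad t_{\mathsf{hit}}=\max_{s,y}h(s,y),\qquad \kappa(s,y)=h(s,y)+h(y,s).$$

The commute time $\kappa$ is a metric. In the notation of Li et al. (2022), $t_{\mathsf{hit}}\le2t_{\mathsf{cover}}=\widetilde O(t_{\mathsf{mix}}/\mu_{\mathsf{min}})$. We write $N_I(s)$ and $N_I(s,a)$ for visit counts during an interval $I$.

**Local algorithms.** A local algorithm of width $b$ keeps $b$ words at each state-action pair. It has $R$ rounds, with batch sizes $n_1,\dots,n_R\ge1$ fixed in advance. Round $k$ has three steps.

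1. Every state $y$ computes a message $f_k(y)$ of at most $b$ words from the words and rewards of its own pairs.
2. Every pair $(s,a)$ reads $n_k$ items $(y,f_k(y))$, with independent $y\sim P(\cdot\mid s,a)$. It updates its words after each item.
3. Every state rewrites the words of its pairs as a function of those words and rewards.

The output is read from the final words. All update functions are arbitrary.

**Trimming.** A kernel $P'$ is an *$\alpha$-trimming* of $P$ if each $P'(\cdot\mid s,a)$ equals $P(\cdot\mid s,a)$ conditioned on a set of probability at least $1-\alpha$. For $\alpha\le1/2$, this implies the entrywise bounds

$$P'\le2P,\qquad |P'f-Pf|\le\alpha(\max f-\min f).\tag{1}$$

**Goal.** We seek to execute a given local algorithm in one pass over the trajectory, using $\widetilde O(b|\mathcal S||\mathcal A|)$ words.

## 3 Synchronous algorithms on a single Markovian trajectory

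### 3.1 Algorithm

The inputs are a local algorithm, tolerances $\alpha_1,\dots,\alpha_R\in(0,1/2]$, a trajectory length $T$, and $\delta\in(0,1)$. Set $\ell=\lceil\log_2(2T/\delta)\rceil$. The universal constants $c_1,c_2,c_0$ below are chosen sufficiently large, in that order.

**Pilot run.** Let $m=\lceil c_1\ell^2\rceil$, $W=\lfloor T/(6m)\rfloor$ and $T_0=3mW$. Split $[0,T_0)$ into $m$ trials. Trial $e$ consists of three consecutive windows $I_e,I'_e,I''_e$ of length $W$, and has an independent uniform checkpoint $U_e\in I'_e$.

For each trial, every state records its counts in $I_e$ and $I'_e$. It also records its last visit at or before $U_e$ and its first visit at or after $U_e$, within that trial. In addition, we record the rewards and $\widehat\mu=\min_{s,a}N_{[0,T_0)}(s,a)/T_0$.

For $s\ne y$, let $O_e^+(s,y)$ indicate that the first visit to $\{s,y\}$ at or after $U_e$, within the trial, exists and is to $y$. Define $O_e^-(s,y)$ likewise using the last visit at or before $U_e$. Put

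$$\widehat\kappa(s,y)=W\max_e\Big(\frac{N_{I'_e}(s)}{N_{I_e}(s)}-\frac{N_{I'_e}(y)}{N_{I_e}(y)}\Big)^2,\qquad \widehat p(s,y)=\frac1m\sum_e\big(O_e^++O_e^-\big)(s,y).$$

The *delay* $w(s,y)$ is the least power of two that is at least $1+\widehat\mu\,\widehat\kappa(s,y)$. The *permitted lead* of $s$ over $y$ is

$$v(s,y)=\begin{cases}w(s,y),&\widehat p(s,y)\ge3/8,\\1,&\text{otherwise.}\end{cases}$$

Set $w(s,s)=v(s,s)=1$ and $w_{\max}=\max w$. Thus $w$ is symmetric and $1\le v\le w$. Neither table is stored, since each entry can be recomputed from the records of two states. We abort if a required count is zero or $w_{\max}>T$.

**Slots and clocks.** Round $k$ is represented by

$$g_k=\lceil c_2\ell^2/\alpha_k\rceil\ \text{ idle slots, followed by }\ \lceil c_2\ell^2n_k\rceil\ \text{ active slots}.$$

Number all these slots $1,\dots,M$, and precede them by warm-up slots $1-w_{\max},\dots,0$. Each state $s$ has a clock $i(s)$ showing its current slot. It starts at $i_0=1-w_{\max}$ and stops at $M+1$.

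> **Algorithm 1: the synchronizer.** Apply the following rules to each transition $(s,a,y)$ observed from time $T_0$ onward.
>
> **Draw.** Suppose $i(s)=i\le M$, and $(s,a)$ has occurred exactly $j<\ell$ times earlier in this slot. Call $y$ the draw with index $(s,a,i,j)$. Store it as a *request*, with label $j$ and due in slot $i+2^j$, if
> - $w(s,y)=2^j$;
> - slot $i+2^j$ is an active slot of some round $k$; and
> - $v(s,y)\le g_k$.
>
> Discard every other transition.
>
> **Advance.** A state $z$ with $i(z)\le M$ may close its slot once each of its actions has occurred $\ell$ times in that slot and
> $$i(z)+1\le i(y')+v(z,y')\qquad\text{for all }y'\in\mathcal S.\tag{2}$$
> Close slots one at a time for as long as this is possible.
>
> When closing an active slot of round $k$, pick a fresh uniform label in $\{0,\dots,\ell-1\}$ for each action. If that pair has a request with this label due now, pass its item to the pair, unless the pair has already read $n_k$ items. Delete all requests of $z$ due in this slot.
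>
> Closing a slot increases $i(z)$ by one. At round boundaries, $z$ performs Step 3 of the old round and Step 1 of the new one.
>
> **Answer.** A stored request for round $k$, with sampled state $y$, receives a copy of $f_k(y)$ as soon as $i(y)$ lies in round $k$.

To see why two tables are used, consider a hub that moves to one of $B$ leaves, each of which returns to the hub with probability $1/B$ per step. A leaf receives its samples in bursts of length about $B$, so it needs to run about $B$ slots ahead. The hub needs answers from the leaves, so it should not run ahead of them. Its delays are therefore long and its permitted leads short. It holds about $B$ requests, a cost shared among the $B$ leaves.

### 3.2 Theoretical guarantees for the synchronizer

**Theorem 1 (Synchronization).** *Consider a local algorithm of width $b$, and let $n_{\mathsf{tot}}=\sum_{k=1}^R(n_k+1/\alpha_k)$. Suppose Assumption 1 holds and*

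$$T\ge c_0\ell^5\Big(\frac{n_{\mathsf{tot}}}{\mu_{\mathsf{min}}}+t_{\mathsf{hit}}\Big).\tag{3}$$

*There are $\alpha_k$-trimmings $P_k$ of $P$, determined by the pilot run, with $P_k=P_{k'}$ whenever $\alpha_k=\alpha_{k'}$. Algorithm 1 can be coupled with a synchronous execution whose samples, conditionally on the pilot, are independent and drawn from $P_k$ in round $k$. Under this coupling, with probability at least $1-\delta$:*

1. *Algorithm 1 finishes within $T$ transitions;*
2. *the two executions have the same output;*
3. *Algorithm 1 never stores more than $C\ell^2b|\mathcal S||\mathcal A|$ words.*

The proof is in Section 6.

**Dependency on the number of rounds.** Taking $\alpha_k=1/(2n_k)$ gives $n_{\mathsf{tot}}=3\sum_kn_k$. The number of rounds then has no separate cost. In particular, it does not multiply the hitting time.

**Effect of trimming.** With this choice, (1) bounds the bias of a batch mean by its range divided by $n_k$, and the variance at most doubles. Bernstein's inequality already contains a term of that order. Hoeffding and Bernstein bounds for batch means therefore remain valid with different constants.

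A common tolerance lets us transfer an existing guarantee without inspecting its proof.

**Corollary 1.** *Let $0<\varepsilon\le H$. Suppose a local algorithm with $R$ rounds and $n$ samples per pair returns an $\varepsilon$-optimal policy with probability $1-\delta$, for every kernel. Then a $2\varepsilon$-optimal policy can be found with probability $1-2\delta$, using $\widetilde O(b|\mathcal S||\mathcal A|)$ words and*

$$\widetilde O\Big(\frac{n+RH^2/\varepsilon}{\mu_{\mathsf{min}}}+t_{\mathsf{hit}}\Big)$$

*transitions. The same holds for $\varepsilon$-equilibria of discounted Markov games, with $\mathcal A$ the joint action space.*

*Proof.* Take every $\alpha_k=\varepsilon/(2H^2)$. All rounds then use one kernel $P'$. By (1) and the contraction of policy evaluation, the values of any stationary policy or policy profile under $P$ and $P'$ differ by at most $H\cdot\alpha_kH=\varepsilon/2$. Apply this to the output and to each competing policy. ∎

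The variance-reduced value iterations of Sidford et al. (2018) for MDPs and Sidford et al. (2020) for turn-based zero-sum games are of this form. For $\varepsilon\le1$ they have $R=\widetilde O(H)$ and $n=\widetilde O(H^3/\varepsilon^2)$, so the extra term is absorbed.

## 4 Application: minimax-optimal model-free learning

### 4.1 Algorithm

We use value iteration with small steps and a dyadic schedule for estimating differences of iterates. This combination comes from the generative-model paper arXiv:2612.20059, and truncated steps appear earlier in Jin et al. (2024). We give a short optimistic version so that its locality and its tolerance to trimming can be checked directly.

Let $R$ be the least power of two that is at least $H\log(4H/\varepsilon)$. Set

$$\theta=\frac{\varepsilon}{200R\log_2R},\qquad \iota=\log\frac{4|\mathcal S||\mathcal A|R}{\delta}.$$

Let $\beta_k$ be the largest power of two dividing $k$.

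> **Algorithm 2.** Start with $V_0(s)=H$ and $\Sigma_0(s,a)=H$. For $k=1,\dots,R$, set
> $$V_k(s)=\max\Big\{V_{k-1}(s)-1,\ \min\big\{V_{k-1}(s),\ \max_a(r+\gamma\Sigma_{k-1})(s,a)\big\}\Big\}.\tag{4}$$
>
> **If $k<R$:** publish $D_k=V_k-V_{k-\beta_k}$, and use $n_k=\lceil\beta_k\iota/\theta^2\rceil$ and $\alpha_k=\theta/\beta_k$. For each sampled state $y$, the pair $(s,a)$ forms $\xi=D_k(y)-D_k(s)$. It then sets
> $$\Sigma_k(s,a)=\Sigma_{k-\beta_k}(s,a)+D_k(s)+\frac1{n_k}\sum_{\text{batch}}\Big(\xi+\frac{\theta}{\beta_k}\xi^2\Big)+2\theta.\tag{5}$$
>
> **If $k=R$:** publish $V_R$, and use $n_R=\lceil8H^2\iota/\varepsilon^2\rceil$ and $\alpha_R=\varepsilon/(4H)$. Return
> $$\widehat Q(s,a)=r(s,a)+\frac{\gamma}{n_R}\sum_{\text{batch}}V_R(y).$$

After round $k$, we retain only the indices obtained from $k$ by repeatedly deleting its lowest binary one, including $k$ and $0$. Algorithm 2 is therefore local, with width $O(\log R)$.

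### 4.2 Theoretical guarantees for Q-function estimation

**Theorem 2 (Optimal model-free learning).** *Let $0<\varepsilon\le H$ and $0<\delta<1$, and suppose Assumption 1 holds. Run Algorithm 2 through the synchronizer with failure parameter $\delta/2$. If*

$$T\ge C\ell^5\Big(\frac{R^3\iota\log_2^3R}{\mu_{\mathsf{min}}\varepsilon^2}+t_{\mathsf{hit}}\Big),$$

*then with probability at least $1-\delta$ it returns $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ using $\widetilde O(|\mathcal S||\mathcal A|)$ words. The required length is*

$$\widetilde O\Big(\frac1{\mu_{\mathsf{min}}(1-\gamma)^3\varepsilon^2}+t_{\mathsf{hit}}\Big).$$

The proof is in Section 7. Standard two-point constructions show that both terms are needed; compare Azar et al. (2013) and Peng (2026a). We record a version covering large $\varepsilon$, proved in Appendix B.3.

**Proposition 1.** *Let $H\ge2$, $0<\varepsilon\le H/30$, $0<p\le1/6$ and $t\ge H$. Suppose an estimator with unlimited memory is $\varepsilon$-accurate with probability at least $3/4$ on every instance with $\mu_{\mathsf{min}}\ge p$ and $t_{\mathsf{hit}}\le t$. Then it requires $T\ge c\big(H^3/(p\varepsilon^2)+t\big)$ transitions.*

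## 5 Related works

**Learning from a trajectory.** Kearns and Singh (1999) simulated a parallel sampler by an exploration policy, paying a mixing cost for each call. Finite-time analyses of asynchronous Q-learning include Even-Dar and Mansour (2003), Qu and Wierman (2020), and Li et al. (2022, 2024).

The closest results are those of Peng (2026a,b), who obtains additive hitting-time terms for TD learning and Q-learning. Peng's proofs combine Kac's formula with a telescoping hitting-time potential to control propagation under a fixed policy. We use both ingredients in Section 6. Our task also requires control of every possible chain of waiting states, and of the memory needed while they wait.

**Learning from a generative model.** Azar et al. (2013) established the $H^3/\varepsilon^2$ minimax rate. Model-free methods attain it for $\varepsilon\le1$ (Sidford et al., 2018; Wainwright, 2019), for $\varepsilon\le\sqrt H$ (Jin et al., 2024), and over the full range (arXiv:2612.20059). We claim no new generative-model rate.

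**Synchronization and commute times.** Local clocks come from Awerbuch (1985), and scheduling events ahead of time comes from conservative distributed simulation (Chandy and Misra, 1979). Our memory bound is an analogue of Foster's theorem on effective resistances. Spielman and Srivastava (2011) used that theorem, together with a distance sketch, for graph sparsification. The comparison of visit counts in Lemma 2 follows Kahn et al. (2000). Lemma 4 is related to the cat-and-mouse game of Coppersmith et al. (1993), with the difference that our observer knows the future.

## 6 Analysis of the synchronizer

Condition (3) implies $|\mathcal S||\mathcal A|\le1/\mu_{\mathsf{min}}\le T$ and $R,t_{\mathsf{hit}}\le T$. The logarithms of all these quantities are therefore $O(\ell)$.

### 6.1 Geometry of the trajectory

Define

$$\varphi(y)=\sum_z\nu(z)h(z,y)\in[0,t_{\mathsf{hit}}],\qquad d(s,y)=\kappa(s,y)+\varphi(s)-\varphi(y).$$

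Consider a stationary copy of the state chain indexed by $\mathbb Z$. For $s\ne y$, let $p^+(s,y)$ be the probability that its first visit to $\{s,y\}$ at a time $\ge0$ is to $y$. Define $p^-(s,y)$ using the last visit at a time $\le0$.

The first lemma holds for every action, whatever the mixing properties of the chain. Its proof is in Appendix B.1.

**Lemma 1.** *For $s\ne y$, we have $d=\kappa\,(p^++p^-)$. In particular, $0\le d\le2\kappa$. With $\Lambda=3+2\log(1+t_{\mathsf{hit}})$,*

$$\sum_yP(y\mid s,a)\,d(s,y)\le\frac{\Lambda}{\mu(s,a)}\qquad\text{for all }(s,a),\tag{6}$$

$$\sum_{s,a}\mu(s,a)\sum_yP(y\mid s,a)\,\kappa(s,y)\le\Lambda|\mathcal S|.\tag{7}$$

Next, put $L_I(s)=N_I(s)/\nu(s)$. Appendix A.2 proves the following concentration bounds.

**Lemma 2.** *From any initial state, with probability at least $1-2^{-10\ell}$, every interval $I\subseteq[0,T)$ and all $s,y,a$ satisfy*

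$$\big|\sqrt{L_I(s)}-\sqrt{L_I(y)}\big|\le C\sqrt{\ell\kappa(s,y)},\tag{8}$$

$$\big|\sqrt{L_I(s)}-\sqrt{|I|}\big|\le C\sqrt{\ell t_{\mathsf{hit}}},\tag{9}$$

$$\big|\sqrt{N_I(s,a)}-\sqrt{\mu(s,a)L_I(s)}\big|\le C\sqrt\ell.\tag{10}$$

The pilot estimates $\kappa$ and tests whether $d/\kappa$ is small. It does not need to estimate $\varphi$. Its guarantee is proved in Appendix B.2.

**Lemma 3.** *With probability at least $1-\delta/2$, the pilot visits every pair, does not abort, and gives, for all $s,y$,*

$$w(s,y)\le C\big(1+\ell\mu_{\mathsf{min}}\kappa(s,y)\big),\tag{11}$$

$$c\mu_{\mathsf{min}}\big(2d(s,y)-\kappa(s,y)\big)\le v(s,y)\le C\big(1+\ell\mu_{\mathsf{min}}d(s,y)\big).\tag{12}$$

*The constants do not depend on $c_0$ or $c_2$.*

The last lemma concerns an observer who watches one state at a time. Its choices may depend on the entire trajectory.

**Lemma 4.** *Assume (8) and (9). Split any interval $I\subseteq[0,T)$ into consecutive nonempty intervals $J_1,\dots,J_q$, and choose any states $z_1,\dots,z_q$. Then*

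$$|I|\le C\sum_{u=1}^qL_{J_u}(z_u)+C\ell^3\sum_{u=1}^{q-1}\kappa(z_u,z_{u+1})+C\ell t_{\mathsf{hit}}.$$

*Proof.* Squaring (8) and applying Young's inequality gives

$$L_J(s)\le(1+1/\ell)L_J(y)+C\ell^2\kappa(s,y).\tag{13}$$

Merge neighboring intervals in pairs, repeatedly. Assign to each merged interval the state of its first constituent. At most $\lceil\log_2q\rceil\le\ell$ stages are needed.

Let $A_j$ be the sum of $L_J(z)$ over the intervals $J$ present after stage $j$, where $z$ is the state assigned to $J$. Apply (13) to the second interval of each merged pair. By the triangle inequality, the commute times used in one stage sum to at most $\Gamma=\sum_u\kappa(z_u,z_{u+1})$. Hence

$$A_{j+1}\le(1+1/\ell)A_j+C\ell^2\Gamma.$$

Iterating gives $L_I(z_1)\le e(A_0+C\ell^3\Gamma)$. Finally, (9) gives $|I|\le2L_I(z_1)+C\ell t_{\mathsf{hit}}$. ∎

### 6.2 Proof of Theorem 1

If the conclusions of Lemma 3 fail, define $P_k=P$ and use an independent synchronous execution. From now on, suppose they hold. By (11), the total number of slots satisfies

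$$M':=M+w_{\max}\le C\big(\ell^2n_{\mathsf{tot}}+\ell\mu_{\mathsf{min}}t_{\mathsf{hit}}\big)\le T.\tag{14}$$

Also, $w_{\max}\le T\le2^{\ell-1}$, so every delay corresponds to an available label.

#### 6.2.1 Every request is answered in time

Rule (2) preserves the invariant

$$i(s)\le i(y)+v(s,y)\qquad\text{for all }s,y.$$

Consider a request from $s$ to $y$, due in an active slot $i^*$ of round $k$. When it is stored,

$$i(y)\le i(s)+v(y,s)\le i(s)+w(s,y)=i^*.$$

So $y$ has not yet left round $k$. When $s$ closes slot $i^*$,

$$i(y)\ge i^*-v(s,y)\ge i^*-g_k.$$

Round $k$ begins with $g_k$ idle slots, so $y$ has by then entered it. Clocks move in unit steps. Thus $y$ is in round $k$ at some moment while the request is stored, and the request receives $f_k(y)$.

#### 6.2.2 Distribution of the batches

Combining (6) and (12) gives $\sum_yP(y\mid s,a)v(s,y)\le C\ell^2$. For large $c_2$, Markov's inequality shows that $\{y:v(s,y)\le g_k\}$ has probability at least $1-\alpha_k$ under $P(\cdot\mid s,a)$. Let $P_k(\cdot\mid s,a)$ be the law conditioned on this set. It depends on $k$ only through $\alpha_k$.

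Condition on the pilot. Generate independent variables $Y(s,a,i,j)\sim P(\cdot\mid s,a)$ for all draw indices, and independent uniform labels $\mathsf j(s,a,i)$ for all pairs and active slots.

Whether a transition becomes a draw, and which index it receives, are determined before its next state is seen. No index is used twice. We may therefore generate the trajectory by using $Y(s,a,i,j)$ as the next state at the corresponding draw, and fresh randomness at all other transitions. The trajectory then has its original law.

In active slot $i$ of round $k$, write $j=\mathsf j(s,a,i)$. The pair is offered $y=Y(s,a,i-2^j,j)$ exactly when $w(s,y)=2^j$ and $v(s,y)\le g_k$. Consequently,

$$\mathbb P(\text{the slot offers }y)=\frac1\ell P(y\mid s,a)\,\mathbb 1\{v(s,y)\le g_k\}.$$

Each array entry belongs to just one due slot. The offers are thus independent across pairs and slots. They are functions of the array and labels alone, regardless of when the clocks advance.

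Each active slot makes an offer with probability at least $1/(2\ell)$, and the offered states have law $P_k$. The expected number of offers in round $k$ is at least $c_2\ell n_k/2$. By the binomial bound (21) and a union bound, all batches are filled, except with probability $2^{-10\ell}$.

Define the synchronous execution using the first $n_k$ offers to each pair, supplemented by independent samples from $P_k$ if necessary. It has the required law. When no supplement is needed, Section 6.2.1 and induction over rounds show that the two executions compute identical words.

#### 6.2.3 Running time

Continue the trajectory beyond $T$ for the purpose of this argument. Let $\sigma(s,i)$ be the time at which $s$ enters slot $i$, with $\sigma(s,i)=T_0$ for $i\le i_0$. Let $F_s(t)$ be the least $t'$ such that $[t,t')$ contains at least $\ell$ occurrences of each pair $(s,a)$. These times are almost surely finite. For $i_0\le i\le M$, the advance rule gives

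$$\sigma(s,i+1)=\max\Big\{F_s\big(\sigma(s,i)\big),\ \max_y\sigma\big(y,\,i+1-v(s,y)\big)\Big\}.\tag{15}$$

Start at a node $(s,M+1)$ with the largest value of $\sigma$, and trace this recursion backward.

- If the first term attains the maximum, make a *sampling step* from $(s,i+1)$ to $(s,i)$. Record the interval $[\sigma(s,i),\sigma(s,i+1))$ and its state $s$.
- Otherwise, make a *waiting step* to a maximizing node $(y,i+1-v(s,y))$. This leaves the time unchanged. That time exceeds $T_0$, so the new index exceeds $i_0$.

Each step lowers the index, and the path ends at $i_0$. Therefore

$$\#\{\text{sampling steps}\}+\sum_{\text{waiting steps}}v(s,y)=M'.\tag{16}$$

The recorded intervals partition the whole execution after the pilot. Intersect them with $[0,T)$ and remove empty intervals. Call their union $I$, and work on the event of Lemma 2.

In a recorded interval $J$ with state $s$, some action occurs at most $\ell$ times at $s$, by the minimality of $F_s$. Thus (10) gives

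$$L_J(s)\le C\ell/\mu_{\mathsf{min}}.$$

The path changes state only at waiting steps. Since

$$2d(s,y)-\kappa(s,y)=\kappa(s,y)+2\varphi(s)-2\varphi(y),$$

summing (12) over these steps makes the potential telescope. With (16), this yields

$$\sum_{\text{waiting steps}}\kappa(s,y)\le\frac{CM'}{\mu_{\mathsf{min}}}+2t_{\mathsf{hit}}.$$

By the triangle inequality, the same bound holds for the total commute distance between the states of consecutive recorded intervals. Lemma 4 and (14) now give

$$|I|\le C\ell^3\Big(\frac{M'}{\mu_{\mathsf{min}}}+t_{\mathsf{hit}}\Big)\le C\ell^5\Big(\frac{n_{\mathsf{tot}}}{\mu_{\mathsf{min}}}+t_{\mathsf{hit}}\Big)<\frac T2$$

for large $c_0$. An execution unfinished at time $T$ would have $|I|=T-T_0\ge T/2$. Hence the execution finishes in time.

#### 6.2.4 Memory

Let $p_j(s,a)$ be the probability that $w(s,y)=2^j$ when $y\sim P(\cdot\mid s,a)$. At any moment, the stored requests of $(s,a)$ with label $j$ come from at most $2^j+1$ consecutive slots.

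Apply (21) to the array entries in every such range of slots. A union bound shows that, except with probability $2^{-10\ell}$, the number of these requests never exceeds $4\cdot2^jp_j(s,a)+C\ell$. By (11) and (7), the total number of requests is at most

$$4\sum_{s,a,y}P(y\mid s,a)w(s,y)+C\ell^2|\mathcal S||\mathcal A|\le C\ell\Lambda|\mathcal S|+C\ell^2|\mathcal S||\mathcal A|\le C\ell^2|\mathcal S||\mathcal A|.$$

Each request takes $O(b)$ words. The pilot records, counters and words of the local algorithm fit within the same bound.

The total failure probability is at most $\delta/2+3\cdot2^{-10\ell}\le\delta$. This proves Theorem 1. ∎

## 7 Analysis of Q-function estimation (proof of Theorem 2)

Since $\sum_{k<R}\beta_k=\frac R2\log_2R$, Algorithm 2 has

$$n_{\mathsf{tot}}\le CR^3\iota\log_2^3R/\varepsilon^2.$$

By Theorem 1, it remains to show that its synchronous execution succeeds with probability $1-\delta/2$ for arbitrary fixed trimmings $P_k$.

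### 7.1 Optimism

Rule (4) gives $-\beta_k\le D_k\le0$. Put $\lambda=\theta/\beta_k$, so that $|\lambda\xi|\le1/2$. For $|u|\le1/2$,

$$e^{-u-u^2}\le1-u,\qquad e^{u+u^2}\le1+u+3u^2.$$

Condition on the earlier rounds. Chernoff's method then gives, except with probability $2e^{-\iota}$,

$$\mathbb E_{P_k}\xi-\theta\le\frac1{n_k}\sum_{\text{batch}}(\xi+\lambda\xi^2)\le\mathbb E_{P_k}\xi+3\lambda\mathbb E_{P_k}\xi^2+\theta.$$

Here we used $\iota/(\lambda n_k)\le\theta$. Assume these bounds for all pairs and all $k<R$.

Let $\mathcal P(k)=\{i\ge1:i\le k<i+\beta_i\}$. These are the nonzero indices obtained by repeatedly deleting the lowest binary one of $k$, so $V_k=V_0+\sum_{i\in\mathcal P(k)}D_i$. From (1) and (5),

$$0\le(\Sigma_k-PV_k)(s,a)\le\sum_{i\in\mathcal P(k)}\Big(4\theta+\frac{6\theta}{\beta_i}\sum_yP(y\mid s,a)\big(D_i(y)-D_i(s)\big)^2\Big).\tag{17}$$

We have $V_0\ge\mathcal TV_0$. If $V_k\ge\mathcal TV_k$, then (4) and (17) imply $V_{k+1}\ge\mathcal TV_k\ge\mathcal TV_{k+1}$. Thus $V_k\ge\mathcal TV_k$ for every $k$. It follows that

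$$V^\star\le V_k\le H,\qquad (PV_k)(s,a)\le V_k(s)+1\quad\text{for all }(s,a).\tag{18}$$

The last inequality uses $\gamma PV_k\le V_k$ and $(1-\gamma)PV_k\le1$.

### 7.2 Accumulated error

Define stochastic matrices $\mathsf P_k$ as follows. If $V_{k+1}(s)=V_k(s)-1$, let row $s$ be the point mass at $s$. Otherwise let it be $P(\cdot\mid s,a)$, where $a$ maximizes $(r+\gamma\Sigma_k)(s,a)$. Write

$$\mathcal E_k(f)(s)=\sum_y\mathsf P_k(s,y)\big(f(y)-f(s)\big)^2,\qquad \Delta_k=V_k-V^\star.$$

Then

$$\Delta_{k+1}\le\gamma\mathsf P_k\Delta_k+\sum_{i\in\mathcal P(k)}\Big(4\theta+\frac{6\theta}{\beta_i}\mathcal E_k(D_i)\Big).\tag{19}$$

For the first kind of row, this follows from $\Delta_k-1\le\gamma\Delta_k$. For the second, it follows from (17) and $V^\star(s)\ge(r+\gamma PV^\star)(s,a)$.

Keep the data fixed. Start an auxiliary chain at an arbitrary state $Z_R$, and draw $Z_k\sim\mathsf P_k(Z_{k+1},\cdot)$ for $k=R-1,\dots,0$. Expectations below refer to this chain. Set $\psi_k=\mathbb EV_k(Z_k)+2k$. By (18) and $V_k\le V_{k+1}+1$, this sequence is nondecreasing. Also, $\psi_R-\psi_0\le2R$.

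Fix $1\le i<R$. Abbreviate $\beta=\beta_i$, $V'=V_{i-\beta}$ and $G=V'-V_i\in[0,\beta]$. By (18),

$$G-\mathsf P_kG\le V'+1-\mathsf P_kV',$$

and the right side is nonnegative. Therefore

$$\mathcal E_k(D_i)=\mathsf P_k(G^2)-G^2+2G(G-\mathsf P_kG)\le\mathsf P_k(G^2)-G^2+2\beta(V'+1-\mathsf P_kV').$$

Evaluate at $Z_{k+1}$ and sum over $i\le k<i+\beta$. The expectations telescope, giving

$$\begin{aligned}
\frac1\beta\sum_{k=i}^{i+\beta-1}\mathbb E\,\mathcal E_k(D_i)(Z_{k+1})
&\le3\beta+2\,\mathbb E\big[V'(Z_{i+\beta})-V'(Z_i)\big]\\
&\le3\beta+2(\psi_{i+\beta}-\psi_i).
\end{aligned}$$

The last step uses $V_i\le V'\le V_{i+\beta}+2\beta$.

For a fixed value of $\beta$, the intervals $[i,i+\beta)$ are disjoint and lie in $[0,R)$. Their contributions thus sum to at most $7R$. There are $\log_2R$ possible values of $\beta$. Unrolling (19) gives

$$\|V_R-V^\star\|_\infty\le\gamma^RH+46\,\theta R\log_2R\le\varepsilon/2.$$

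In the final round, trimming contributes at most $\varepsilon/4$ by (1). Hoeffding's inequality bounds the sampling error by $\varepsilon/4$, except with probability $2e^{-\iota}$ per pair. The total failure probability over all rounds is at most $2|\mathcal S||\mathcal A|Re^{-\iota}=\delta/2$. ∎

## 8 Discussion

For local batch algorithms that tolerate trimming, a Markovian trajectory costs a factor $1/\mu_{\mathsf{min}}$ per sample and one additive hitting time, up to logarithmic factors. For discounted Q-function estimation, this lets a model-free learner match the worst-case rate of an unrestricted learner.

The result has limits. The synchronizer compares clocks across all states, so its computation per transition is polynomial, whereas Q-learning performs one update. It does not cover global operations in every round, such as updates to shared function-approximation parameters. Algorithms using one sample per round may need mini-batching before trimming is harmless. We also leave open whether trimming can be eliminated with the same time and memory bounds.

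## Appendix A Preliminaries on Markov chains

### A.1 Standard facts

For an irreducible finite chain and $s\ne y$, the following identities hold (Aldous and Fill, 2002, Section 2.2):

$$\begin{gathered}
(I-K)h(\cdot,s)=1-\frac{\mathbb 1_s}{\nu(s)},\qquad
\mathbb P_s(\text{hit }y\text{ before returning to }s)=\frac1{\nu(s)\kappa(s,y)},\\
\frac{\mathbb E_z\sum_{t<\tau_s}\mathbb 1\{s_t=y\}}{\nu(y)}
=\kappa(s,y)\,\mathbb P_z(\tau_y<\tau_s)=h(z,s)+h(s,y)-h(z,y).
\end{gathered}\tag{20}$$

We also use the square-root form of Chernoff's bound (Okamoto, 1959). A binomial variable $X$ satisfies

$$\mathbb P\big(|\sqrt X-\sqrt{\mathbb EX}|\ge\sqrt u\big)\le2e^{-u}\qquad(u>0).\tag{21}$$

### A.2 Concentration of visit counts (proof of Lemma 2)

Fix $s\ne y$. Mark a visit to $s$ if the chain then hits $y$ before returning to $s$. By the strong Markov property and (20), the marks at successive visits are independent Bernoulli variables with mean $1/(\nu(s)\kappa(s,y))$.

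Apply (21) to every range of visit numbers within $\{1,\dots,T\}$. On the resulting event, the number $X_I(s,y)$ of marked visits in any interval $I\subseteq[0,T)$ satisfies

$$\Big|\sqrt{X_I(s,y)}-\sqrt{L_I(s)/\kappa(s,y)}\Big|\le C\sqrt\ell.$$

Marked visits for $(s,y)$ and for $(y,s)$ alternate, so $|X_I(s,y)-X_I(y,s)|\le1$. This proves (8).

The $\nu$-average of $L_I$ equals $|I|$. Hence $|I|$ lies between the minimum and maximum of $L_I$, and (9) follows from (8).

The actions at successive visits to $s$ are independent with law $\pi_{\mathsf b}(\cdot\mid s)$. Applying (21) to their indicators proves (10). The union bound involves at most $2T^4$ events, so a sufficiently large $C$ gives the stated probability. ∎

## Appendix B Proofs of technical lemmas

### B.1 Proof of Lemma 1

Averaging the second line of (20) over $z\sim\nu$ gives

$$\kappa(s,y)p^+(s,y)=\varphi(s)-\varphi(y)+h(s,y).$$

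Split the trajectory into successive commutes from $s$ to $y$ and back. These are independent and identically distributed, with mean length $\kappa(s,y)$. Within a commute, the expected time during which $y$ is the more recently visited state is $h(y,s)$. The renewal-reward theorem gives

$$\kappa(s,y)p^-(s,y)=h(y,s).$$

Adding the two identities proves $d=\kappa(p^++p^-)$.

We now bound the two parts of $\nu(s)\sum_yK(s,y)d(s,y)$. The first identity in (20), evaluated at $s$, gives

$$\nu(s)\sum_yK(s,y)h(y,s)=1-\nu(s)\le1.\tag{22}$$

For the other part, let $(Z_t)$ be a stationary state chain, and put $q(y)=\nu(s)K(s,y)/\nu(y)$. By (20),

$$\nu(s)\sum_{y\ne s}K(s,y)\kappa(s,y)p^+(s,y)=\mathbb EA,\qquad A:=\sum_{0\le t<\tau_s}q(Z_t).$$

The number $q(y)$ is the probability that the reversed chain moves from $y$ to $s$. Condition successively in reverse time and use $(1-q)e^q\le1$. For every $n\ge1$, this gives

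$$\mathbb E\Big[\mathbb 1\{Z_0,\dots,Z_{n-1}\ne s\}\exp\Big(\sum_{t=1}^{n-1}q(Z_t)\Big)\Big]\le1.$$

Since $q(Z_0)\le1$, we obtain $\mathbb E[\mathbb 1\{\tau_s=n\}e^A]\le e$ for every $n\ge0$. Consequently,

$$\mathbb E\frac{e^A}{(1+\tau_s)^2}\le\frac{e\pi^2}6\le e^2.$$

Two applications of Jensen's inequality yield $\mathbb EA\le2+2\log(1+t_{\mathsf{hit}})$. Together with (22),

$$\nu(s)\sum_yK(s,y)d(s,y)\le\Lambda.\tag{23}$$

Inequality (6) follows because $d\ge0$ and $\pi_{\mathsf b}(a\mid s)P(y\mid s,a)\le K(s,y)$. For (7), sum (23) over $s$. The terms $\varphi(s)-\varphi(y)$ cancel by stationarity. ∎

### B.2 Proof of Lemma 3

By taking $c_0$ large, we may assume $W\ge C'\ell^2t_{\mathsf{hit}}$ and $T_0\ge C'\ell/\mu_{\mathsf{min}}$, with $C'$ as large as needed. On the event of Lemma 2, we then have $\mu_{\mathsf{min}}/2\le\widehat\mu\le2\mu_{\mathsf{min}}$.

Fix $s\ne y$ and write $\kappa=\kappa(s,y)$. On the same event, every pilot window $I$ satisfies

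$$|L_I(s)-W|\le C\sqrt{W\ell t_{\mathsf{hit}}}\le W/2,\qquad |L_I(s)-L_I(y)|\le B:=C\sqrt{W\ell\kappa}.\tag{24}$$

**Upper bound on $\widehat\kappa$.** Let $I,I'$ be the first two windows of a trial. Put $\rho=L_{I'}/L_I$, $X=L_I(s)-L_I(y)$ and $X'=L_{I'}(s)-L_{I'}(y)$. Then

$$\rho(s)-\rho(y)=\frac{X'-\rho(y)X}{L_I(s)}.$$

By (24), this gives $\widehat\kappa\le C\ell\kappa$. It also follows from (24) that

$$|(\rho(y)-1)X|\le C\ell\sqrt{t_{\mathsf{hit}}\kappa}\le\sqrt{W\kappa}/8.$$

Thus $\widehat\kappa\ge\kappa/256$ whenever some trial satisfies

$$|X'-X|\ge\sqrt{W\kappa}/4.\tag{25}$$

**Lower bound on $\widehat\kappa$.** Suppose $\kappa\ge2/\mu_{\mathsf{min}}$. Condition on the trajectory through the first state of $I'$, and call that time zero. Define

$$g=h(\cdot,y)-h(\cdot,s)-\tfrac12\big(h(s,y)-h(y,s)\big).$$

The triangle inequality gives $|g|\le\kappa/2$, with $g(s)=\kappa/2$ and $g(y)=-\kappa/2$. By (20),

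$$f:=g-Kg=\frac{\mathbb 1_s}{\nu(s)}-\frac{\mathbb 1_y}{\nu(y)}.$$

Hence $X'=\mathcal M+g(s_0)-g(s_W)$, where $\mathcal M=\sum_{t<W}\big(g(s_{t+1})-Kg(s_t)\big)$ is a sum of martingale differences. Our assumption on $\kappa$ implies

$$g^2-(Kg)^2=f(2g-f)\ge\frac\kappa2\Big(\frac{\mathbb 1_s}{\nu(s)}+\frac{\mathbb 1_y}{\nu(y)}\Big).$$

The first identity in (20) also gives $\mathbb EL_{I'}(z)\ge W-t_{\mathsf{hit}}$ for every $z$. Summing the martingale variances and telescoping $g^2$, we find

$$\mathbb E\mathcal M^2\ge\kappa(W-t_{\mathsf{hit}})-\kappa^2/4.$$

The standard deviation of $g(s_W)$ is at most $\kappa/2$. Since $\kappa\le2t_{\mathsf{hit}}$, it follows that $\operatorname{Var}(X')\ge W\kappa/4$ for large $C'$.

Let $p$ be the conditional probability of (25). Lemma 2 gives $|X'|\le B$ except with conditional probability $2^{-10\ell}$. We always have $|X'|\le T^2$, and $B\le T$.

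If $|X|>2B$, then $p\ge1/2$. Otherwise,

$$\frac{W\kappa}4\le\mathbb E(X'-X)^2\le\frac{W\kappa}{16}+9B^2p+9T^4\,2^{-10\ell},$$

which gives $p\ge c/\ell$. Conditioning successively, the probability that (25) fails in all $m$ trials is at most $(1-c/\ell)^m\le e^{-cc_1\ell}$.

**Accuracy of $\widehat p$.** Condition on the past at the start of a trial, and restart time at zero. Draw an independent $z\sim\nu$. The chain observed from $\tau_z$ onward is stationary, and $\mathbb E\tau_z\le t_{\mathsf{hit}}$. Given the trajectory and $z$, shifting the uniform checkpoint by $\tau_z$ changes its law by at most $\tau_z/W$ in total variation.

At the shifted checkpoint, the next visit to $\{s,y\}$ is to $y$ with probability $p^+$. The corresponding probability for the previous visit differs from $p^-$ by at most $t_{\mathsf{hit}}/W$. Indeed, at least $W$ stationary steps precede that checkpoint, and by Markov's inequality they miss $s$ with probability at most $t_{\mathsf{hit}}/W$. Restricting the forward search from the original checkpoint to the trial also costs at most $t_{\mathsf{hit}}/W$, because it matters only if the third window misses $s$.

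The conditional mean of $O_e^++O_e^-$ is therefore within $4t_{\mathsf{hit}}/W\le1/16$ of $p^++p^-=d(s,y)/\kappa$. Azuma's inequality gives

$$|\widehat p(s,y)-d(s,y)/\kappa|\le1/8,$$

except with probability $2e^{-cm}$.

**Conclusion.** For large $c_1$, all the preceding bounds hold simultaneously for all $s\ne y$ with probability at least $1-\delta/2$. They imply

$$c\mu_{\mathsf{min}}\kappa\le w\le C(1+\ell\mu_{\mathsf{min}}\kappa).$$

When $\kappa<2/\mu_{\mathsf{min}}$, the lower bound follows from $w\ge1$. In particular, (11) holds and the pilot does not abort.

If $\widehat p\ge3/8$, then $\kappa/4\le d\le2\kappa$ and $v=w$, which proves (12). If $\widehat p<3/8$, then $2d-\kappa\le0$ and $v=1$, so (12) holds again. The case $s=y$ is immediate. ∎

### B.3 Proof of Proposition 1

Both constructions have states $0,1$ and two actions. They start at state $0$, where the reward is zero.

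**The hitting-time term.** Under either action, switch states with probability $1/t$, and use the uniform behavior policy. Then $\mu_{\mathsf{min}}=1/4$ and $t_{\mathsf{hit}}=t$. Let the reward at state $1$ be either zero or one. The corresponding values of $Q^\star(1,\cdot)$ differ by at least $H/2$. If $T\le t/4$, the two observation laws have total variation distance at most $1/4$. An estimator therefore cannot succeed on both with probability $3/4$.

**The statistical term.** Give state $1$ reward one. At state $0$, choose the actions uniformly, and let each move to state $1$ with probability $1/H$. At state $1$, let the first action move to state $0$ with probability $u/H$, where $u\in[1,2]$. Let the second do so with probability $2/H$. The behavior policy chooses the first action with probability $3p$.

These choices ensure $\mu_{\mathsf{min}}\ge p$ and $t_{\mathsf{hit}}\le H$. Solving the Bellman equation gives

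$$V^\star(1)=\frac{(1+\gamma)H}{1+\gamma+\gamma u}.$$

Its derivative in $u$ has magnitude at least $H/10$. The instances $u=1$ and $u=1+30\varepsilon/H$ thus have values at least $3\varepsilon$ apart.

Each use of the first action at state $1$ contributes at most $C\varepsilon^2/H^3$ to the Kullback–Leibler divergence of the second instance from the first. Its expected number of uses is at most $3pT$. Pinsker's inequality gives $T\ge cH^3/(p\varepsilon^2)$. Combining the two lower bounds proves the proposition. ∎
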